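\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\CRM}{\operatorname{CRM}}
\newcommand{\Poi}{\operatorname{Poiss}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Compressed Random Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Finite approximations of a completely random measure (CRM) usually draw at least
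one random variable per atom. We determine how much randomness the \emph{rates}
of an approximation need if $N$ observations are to have nearly the correct law
in total variation. Atom locations are i.i.d., independent of the rates, and not
counted. For a Poisson or Bernoulli likelihood and a rate density asymptotic to
$c\theta^{-1-d}$ at zero, we prove a sharp threshold. It equals a constant, which
we identify, times $N^{d/(1+2d)}$ nats when $0<d<1$, and $(c/4)\log^2N$ nats when
$d=0$. The optimal error tends to one below the threshold and to zero above it.
For $d>0$ the threshold is polynomially smaller than the number of traits in the
data. We also give an explicit approximation that draws
$O((N\log N)^{d/(1+2d)})$ random variables when $d>0$, which is optimal up to
logarithms among simulators of polynomial precision. It draws
$o((N\log N)^{1/3})$ for an arbitrary rate measure. Finally, we obtain the
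limiting optimal error for normalized CRMs under the same density condition,
including the Dirichlet process, and for the Pitman--Yor process.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Words in a corpus and variants in a panel of genomes are examples of traits whose
number keeps growing as data are collected. Bayesian nonparametric models describe
this growth by giving each of infinitely many traits a random rate. Often the rates
are the atoms of a \emph{completely random measure} (CRM) \cite{Ki}, or of its
normalization. Before the rates can be used in a computation, they have to be
replaced by a finite object.

Campbell, Huggins, How and Broderick \cite{CHHB} gave a general treatment of one
such replacement, the truncation of a sequential representation. They compared
seven representations by setting a bound on the total variation error for $N$
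observations against the number of random variables sampled. The comparison
matters most for power-law priors. With discount $d\in(0,1)$, the data contain
about $N^d$ traits. The mass outside the $K$ largest atoms has order $K^{1-1/d}$
\cite{LMC}, so it takes $K$ of order $N^{d/(1-d)}$ to make sure that no discarded
trait appears. Later work has supplied more series representations, as well as
approximations with i.i.d.\ rates \cite{LMC,NHMMB}. These too sample at least one
variable per atom, so their cost cannot fall below order $N^d$.

We ask for the best trade-off between error and randomness over all choices of
the law of the rates. The answer is governed by a smaller exponent, $d/(1+2d)$,
which never reaches $1/3$. Our contributions are as follows. The first two are
for Poisson and Bernoulli likelihoods.
\begin{enumerate}
\item We give an explicit approximation that uses a series for the large rates and
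a finite superposition with \emph{fixed} rates for the rest. Its error bound holds
for every rate measure (Theorem~\ref{thm:quad}). For power laws it reaches any
fixed accuracy with $O((N\log N)^{d/(1+2d)})$ random variables.
\item For rate densities asymptotic to $c\theta^{-1-d}$, $0\le d<1$, we find the
amount of randomness that is necessary and sufficient, including its leading
constant (Theorem~\ref{thm:main}). With any fixed fraction less, every
approximation has error tending to one. It follows that the construction in (1) is
optimal up to logarithms among simulators of polynomial precision
(Corollary~\ref{cor:cost}). For the Poisson likelihood, under a logarithmic moment
condition, the threshold is also the asymptotic mutual information between the
ranked rates and the data (Theorem~\ref{thm:info}).
\item Under the same density condition we treat normalized CRMs and their
absolutely continuous tilts, which include the Dirichlet and Pitman--Yor processes.
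For $d>0$ the optimal error converges to a curve determined by the law of the total
mass (Theorem~\ref{thm:norm}).
\end{enumerate}
Unlike the cost in \cite{CHHB}, ours excludes the trait locations. These can be
drawn when a trait first appears, in the same way for every approximation. Our
lower bounds concern the law of the latent traits, that is, the least favorable
observation model.

The exponent has a simple explanation. A rate $\theta$ is observed with error about
$\sqrt{\theta/N}$, while neighboring rates are about $\theta^{1+d}$ apart. These
agree at $\theta_*=N^{-1/(1+2d)}$. Above $\theta_*$ the data resolve single atoms,
of which there are about $\theta_*^{-d}$. Below it they resolve only groups of
atoms, of which there are about $\sqrt{N\theta_*}$. Both numbers equal
$N^{d/(1+2d)}$. The main work is in the lower bound. We show that any fixed
sequence of rates that produces plausible data must itself look locally like a
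Poisson process near $\theta_*$. The data it produces are then recognizable as
coming from that sequence.

Several of our tools come from other areas. The randomness needed to imitate the
output of a noisy channel is its \emph{resolvability} \cite{HV}, and our sharp upper
bound uses the standard soft covering argument \cite{Wy,HV,Cu}. Strong converses are
known for discrete memoryless channels \cite{WH}. They do not apply here, because
the data do not say which rate produced which count. Matching moments to shrink a
mixing measure is also standard \cite{GV,HJW}, and has been applied to L\'evy
measures in \cite{KOT}. For CRMs, moments have been used to choose a truncation
level \cite{AP}.

The closest quantitative results that we know are in universal compression. The
minimax redundancy of the pattern of an i.i.d.\ sample is $N^{1/3}$ up to
logarithms \cite{OSZ,ADO}, and grouping probabilities on a square-root scale is
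familiar from that literature. Hao and Orlitsky \cite{HO} bound the entropy of the
frequency spectrum under a fixed power law. Our threshold instead measures the
part of the entropy that is due to the randomness of the rates.

Section~\ref{sec:bkg} fixes notation, and Section~\ref{sec:quad} presents the
explicit approximation. Sections~\ref{sec:comp} and~\ref{sec:norm} give the sharp
results for CRMs and their normalizations. Sections~\ref{sec:sum}
and~\ref{sec:disc} summarize them and discuss their limits. Proofs are in the
appendices.

\section{Background}\label{sec:bkg}

\subsection{CRMs and approximation}
Let $\nu$ be an infinite measure on $(0,\infty)$ with
$\int\min(1,\theta)\,\nu(d\theta)<\infty$, and let $G$ be a nonatomic distribution
on a standard Borel space. We write
$\Theta=\sum_k\theta_k\delta_{\psi_k}\sim\CRM(\nu)$ when the rates
$\boldsymbol\theta=(\theta_k)$ are the ranked points of a Poisson process with
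intensity $\nu$, and the $\psi_k$ are i.i.d.\ from $G$, independently of the rates.
Given $\Theta$, the observations are
\[
X_n=\sum_kx_{nk}\delta_{\psi_k},\qquad n=1,\dots,N,
\]
with independent $x_{nk}$. The \emph{Poisson likelihood} has
$x_{nk}\sim\Poi(\theta_k)$. The \emph{Bernoulli likelihood} has
$x_{nk}\sim\operatorname{Bern}(\theta_k)$, and then $\nu$ is concentrated on $(0,1)$.

An \emph{approximation} is any random measure
$\Theta'=\sum_k\theta'_k\delta_{\psi_k}$ whose rates $\boldsymbol\theta'$ are
nonnegative, summable, and independent of the i.i.d.\ locations. In the Bernoulli
case the rates are at most one. Their law is otherwise arbitrary and may depend on
$N$. The \emph{error} $\Delta_N(\Theta')$ is the total variation distance between
the laws of $X_{1:N}$ under $\Theta$ and under $\Theta'$. It bounds the error for
any further data $Y_n\sim f(\cdot\mid X_n)$, with equality when $Y_n$ reveals $X_n$.
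The optimal error with $b$ nats of randomness is
\begin{equation}\label{eq:E}
\cE_N(b):=\inf\{\Delta_N(\Theta'):\boldsymbol\theta'\text{ takes at most }e^b\text{ values}\}.
\end{equation}
Logarithms are natural, and $I(\cdot\,;\cdot)$ denotes mutual information.

\subsection{Power laws}
Our sharp results assume that $\nu$ has a density near zero, with
\begin{equation}\label{eq:R}
\nu(\theta)\sim c\,\theta^{-1-d}\quad(\theta\to0),\qquad c>0,\quad 0\le d<1.
\end{equation}
We put $\beta:=d/(1+2d)$. The gamma process
$\Gamma\mathrm P(\gamma,\lambda,d)$ has density $c\theta^{-1-d}e^{-\lambda\theta}$
with $c=\gamma\lambda^{1-d}/\Gamma(1-d)$. The beta, beta prime and stable processes
also satisfy \eqref{eq:R}. The map $\theta\mapsto\theta/(1+\theta)$ preserves
\eqref{eq:R}, so the odds Bernoulli likelihood is covered by the Bernoulli case.

\subsection{The frequency spectrum}
Let $n_k=\sum_nx_{nk}$. The \emph{spectrum} is $M=(M_j)_{j\ge1}$, where
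$M_j=\#\{k:n_k=j\}$. It is a function of $X_{1:N}$ because $G$ is nonatomic.
Conversely, $X_{1:N}$ can be generated from $M$ without knowing the rates. One draws
the locations, and spreads each count over the observations, multinomially in the
Poisson case and as a uniform subset in the Bernoulli case. Hence $\Delta_N$ equals
the total variation distance between the two laws of $M$. Under $\CRM(\nu)$, the
$M_j$ are independent Poisson variables with means
$\int\P(n_k=j\mid\theta_k=\theta)\,\nu(d\theta)$.

\section{Quadrature approximations}\label{sec:quad}

Fix a level $\tau\in(0,1]$ and an integer $r\ge1$, and let
$\sigma(\tau):=\int_{(0,\tau]}\theta\,\nu(d\theta)$. Gaussian quadrature for the
finite measure $\theta\,\nu(d\theta)$ on $(0,\tau]$ gives nodes
$0<\vartheta_1<\dots<\vartheta_r<\tau$ and weights $w_i>0$ that integrate
polynomials of degree at most $2r-1$ exactly. The \emph{quadrature approximation} is
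\begin{equation}\label{eq:quad}
\Theta_{\tau,r}:=\sum_{k=1}^{C_0}V_k\delta_{\psi_{0k}}
+\sum_{i=1}^r\vartheta_i\sum_{k=1}^{C_i}\delta_{\psi_{ik}} .
\end{equation}
Here $C_0\sim\Poi(\nu(\tau,\infty))$, $C_i\sim\Poi(w_i/\vartheta_i)$, and the $V_k$
are drawn from the normalized restriction of $\nu$ to $(\tau,\infty)$, all
independently. The first sum has the law of the inverse-L\'evy series \cite{FK}
stopped at $\tau$. In the second, one Poisson variable accounts for a whole group of
atoms. The rates therefore require $R=1+r+C_0$ random variables.

\begin{theorem}[Quadrature error]\label{thm:quad}
For every $\nu$, and for the Poisson or Bernoulli likelihood,
\[
\Delta_N(\Theta_{\tau,r})\le B_{N,\tau,r}:=
8N\sigma(\tau)\Big(1+\frac{N\tau}{r}\Big)\exp\Big(-\frac{r^2}{N\tau+r}\Big).
\]
\end{theorem}

\begin{corollary}[Quadrature cost]\label{cor:quad}
Let $\eps\in(0,1)$, $\omega=\max\{1,\log(16\sigma(1)N^2/\eps)\}$, and
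$r=\lceil\sqrt{N\tau\omega}+\omega\rceil$. Then $B_{N,\tau,r}\le\eps$ and
\[
\E R\le 2+\omega+\nu(\tau,\infty)+\sqrt{N\tau\omega}.
\]
For fixed $\eps$ and any $\nu$, a suitable $\tau$ gives $\E R=o((N\log N)^{1/3})$.
Under \eqref{eq:R}, the choice $\tau=(N\omega)^{-1/(1+2d)}$ gives
$\E R=O((N\log N)^\beta)$ if $d>0$, and $\E R=O(\log N)$ if $d=0$.
\end{corollary}

\begin{example}[$\Gamma\mathrm P(1,1,1/2)$ with Poisson likelihood]
Here $\nu(\tau,\infty)\le2/\sqrt{\pi\tau}$ and $\sigma(\tau)\le2\sqrt{\tau/\pi}$.
For $N=10^6$, taking $\tau=3\cdot10^{-4}$ and $r=90$ gives error below $10^{-3}$
with $\E R\le157$. The data contain about $2000$ traits. To reduce the probability
that a discarded trait appears to $10^{-3}$, a truncation needs about
$1.3\cdot10^9$ atoms.
\end{example}

\section{Compression analysis}\label{sec:comp}

\subsection{The information rate}
The sharp constant comes from a model that does not involve $\nu$. Take a Poisson
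process of intensity $\rho$ on $(0,L)$, and add an independent standard normal
variable to each point. Let $I_L(\rho)$ be the mutual information between the
original and the displaced point sets, both unlabeled. Define
\[
\cI(\rho):=\lim_{L\to\infty,\;L\in\N}\frac{I_L(\rho)}L,\qquad
\kappa_d:=\int_0^\infty\cI(u^{-1-2d})\,du .
\]
Lemma~\ref{lem:rate} shows that the limit exists, and that $0<\kappa_d<\infty$ for
$0<d<1$. Set
\begin{equation}\label{eq:J}
\ell_t:=\{2c(4t)^d\}^{1/(1+2d)},\qquad
J(t):=\begin{cases}\kappa_d\,\ell_t,&0<d<1,\\[2pt] \frac c4\log^2t,&d=0.\end{cases}
\end{equation}
For $d>0$, $J(N)$ is a constant multiple of $N^\beta$.

\subsection{The threshold}
The following is our main result.

\begin{theorem}[CRM compression threshold]\label{thm:main}
Assume \eqref{eq:R}, and let the likelihood be Poisson or Bernoulli. For every
$\delta\in(0,1)$, as $N\to\infty$,
\[
\cE_N\big((1+\delta)J(N)\big)\to0
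\qquad\text{and}\qquad
\cE_N\big((1-\delta)J(N)\big)\to1 .
\]
The first limit is attained by approximations with finitely many atoms, whose rates
are a function of at most $(1+\delta)J(N)/\log2$ fair bits.
\end{theorem}

\begin{example}[$\Gamma\mathrm P(\gamma,\lambda,d)$ with Poisson likelihood]
For $d=0$ the threshold is $\frac14\gamma\lambda\log^2N$. For $d=1/2$ it is
$2\kappa_{1/2}\,\gamma^{1/2}(\lambda N/\pi)^{1/4}$, while the number of observed
traits has order $N^{1/2}$.
\end{example}

\subsection{Simulation cost}
The digits of one real variable can encode a whole CRM. A lower bound on the number
of variables therefore needs a limit on precision. A \emph{simulator} draws a list
$V=(V_1,\dots,V_R)$ of real variables, with arbitrary joint law and random length,
and returns rates $F(V)$. A sequence of simulators indexed by $N$ has
\emph{polynomial precision} with exponent $A>0$ if $V$ lies, with probability tending
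to one, in a set of lists on which
\[
\|v\|_\infty\le N^A,\qquad
\|F(v)-F(v')\|_1\le N^A\|v-v'\|_\infty\quad\text{for $v,v'$ of equal length}.
\]

\begin{corollary}[Lower bounds on cost]\label{cor:cost}
In the setting of Theorem~\ref{thm:main}, consider approximations with
$\Delta_N\le\eps$ for a fixed $\eps\in(0,1)$.
\begin{enumerate}
\item If $\boldsymbol\theta'$ is discrete, its entropy is at least
$(1-\eps-o(1))J(N)$.
\item If $\boldsymbol\theta'$ comes from simulators of polynomial precision with
exponent $A$, then
\[
\E R\ge(1-\eps-o(1))\frac{J(N)}{(2A+3)\log N}.
\]
\end{enumerate}
The simulators of Corollary~\ref{cor:quad} with $\tau=(N\omega)^{-1/(1+2d)}$ have
polynomial precision.
\end{corollary}

\subsection{Information in the data}
In a regular model with $k$ parameters, the data carry about $(k/2)\log N$ nats
about the parameter \cite{CB}. The next result is the counterpart for the ranked
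rates of a CRM.

\begin{theorem}[Information about the ranked rates]\label{thm:info}
Assume \eqref{eq:R} and $\int_1^\infty\log\theta\,\nu(d\theta)<\infty$. For the
Poisson likelihood, $I(\boldsymbol\theta;X_{1:N})\sim J(N)$.
\end{theorem}

Consider a forecaster who knows all the rates, but not which trait has which rate.
By the chain rule, this forecaster's expected total advantage in log loss over the
Bayesian predictor is asymptotic to $J(N)$.

\section{Normalized compression analysis}\label{sec:norm}

Let $T=\sum_k\theta_k$ and $\Xi=\Theta/T$, and let $X_1,\dots,X_N$ be i.i.d.\ from
$\Xi$. Approximations now have rates that sum to one. We define their error
$\bar\Delta_N$ and the optimal error $\bar\cE_N(b)$ as before. Let $\Xi_{\tau,r}$ be
the normalization of \eqref{eq:quad}, taken to be a single atom if
$\Theta_{\tau,r}=0$.

\begin{proposition}[Normalized quadrature error]\label{prop:nquad}
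If $\Theta\sim\CRM(\nu)$, then for every $s>0$,
\[
\bar\Delta_N(\Xi_{\tau,r})\le B_{2N/s,\tau,r}+\P(T<s)+e^{-N/4}.
\]
\end{proposition}

At fixed accuracy, the orders of cost in Corollary~\ref{cor:quad} are therefore
unchanged. The sharp result does change, because the effective sample size $N/T$ is
random.

\begin{theorem}[Normalized compression limit]\label{thm:norm}
Assume \eqref{eq:R}. Let the law of $\boldsymbol\theta$ be absolutely continuous
with respect to its law under $\CRM(\nu)$, and not depend on $N$. For every $b>0$,
excluding $b=1$ when $d=0$,
\[
\lim_{N\to\infty}\bar\cE_N\big(bJ(N)\big)=\P\big(T^{-\beta}>b\big).
\]
\end{theorem}

\begin{example}[Dirichlet process]
With concentration $\gamma$ we have $d=0$ and $c=\gamma$. The optimal error drops
from one to zero at $\frac14\gamma\log^2N$ nats.
\end{example}

\begin{example}[Pitman--Yor process]
Let the discount be $d\in(0,1)$ and the concentration $\alpha>-d$. The process is
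the normalization of the stable CRM with $c=d/\Gamma(1-d)$, tilted by $T^{-\alpha}$.
Moreover, $S=T^{-d}$ is the almost sure limit of the number of clusters divided by
$N^d$ \cite{PY,Pi}. The optimal error with $bJ(N)$ nats tends to $\P(S>b^{1+2d})$.
\end{example}

\section{Summary of results}\label{sec:sum}

Table~\ref{tab} collects the costs. When $d=0$, truncation already uses the optimal
order of variables among simulators of polynomial precision. When $d>0$, every
scheme with one variable per atom is polynomially suboptimal.

\begin{table}[ht]
\caption{Cost of the rates at fixed error, under \eqref{eq:R}, for Poisson and
Bernoulli likelihoods. The first four rows count random variables up to constants.
The last row is in nats and is asymptotically exact.}\label{tab}
\begin{tabular}{l|c|c}
&$d=0$&$0<d<1$\\\hline\hline
Truncation that misses no trait&$\log N$&$N^{d/(1-d)}$\\
One variable per atom (lower bound)&$\log N$&$N^d$\\
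Quadrature (upper bound)&$\log N$&$(N\log N)^{d/(1+2d)}$\\
Polynomial precision (lower bound)&$\log N$&$N^{d/(1+2d)}/\log N$\\\hline
Sharp threshold&$\frac c4\log^2N$&$\kappa_d\{2c(4N)^d\}^{1/(1+2d)}$
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

For a power-law prior, the number of atoms and the amount of randomness in the rates
are different resources. At least order $N^d$ atoms are needed to produce the
observed traits, but far less randomness suffices to set their rates.

These results concern the prior law of the data. We make no claim about the running
time of posterior inference, which must also handle locations and assignments. A
noisy observation model may need less randomness than our lower bounds require. The
approximation that attains the sharp constant is found by a probabilistic argument,
and we do not know an efficient construction of it. We also have no closed form for
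$\cI(\rho)$. Finally, for $d>0$ a logarithmic gap remains between the third and
fourth rows of Table~\ref{tab}.

\appendix

\section{Technical lemmas}

We allow a real sample size $t>0$ in the Poisson model, so that
$n_k\sim\Poi(t\theta_k)$. The law of the spectrum is $Q_{t,\boldsymbol\theta}$ for
fixed rates, and $P_t$ under $\CRM(\nu)$. We work on the square-root scale
\[
x_k=2\sqrt{t\theta_k},\qquad y_k=2\sqrt{n_k}.
\]
Under $\CRM(\nu)$, the $x_k$ form a Poisson process, as do the positive $y_k$. Call
their intensities $\mu_t$ and $m_t$. Under \eqref{eq:R}, put
\[
\rho_t(x):=2c(4t)^dx^{-1-2d}=(x/\ell_t)^{-1-2d}.
\]
The ratio of the density of $\mu_t$ to $\rho_t$ tends to one as $x^2/t\to0$. Fix
$\theta_0$ such that this ratio lies in $[1/2,2]$ for $x\le x_*:=2\sqrt{t\theta_0}$.
Let
\[
\Lambda_t(\boldsymbol\theta):=\sum_k\min(1,t\theta_k).
\]
Its mean is $O(t^d)$ if $d>0$, and $O(\log t)$ if $d=0$. We write $\phi$ for the
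standard normal density. The positive constants $C$ and $c_1$ may change from line
to line. They never depend on $t$ or on the sequence of rates.

\begin{lemma}\label{lem:sqrt}
Let $Y_x=2\sqrt n$ with $n\sim\Poi(x^2/4)$, and let $p(y\mid x)=\P(Y_x=y)$.
\begin{enumerate}
\item $\P(|Y_x-x|\ge s)\le2e^{-s^2/4}$ for all $s>0$.
\item If $a\ge12$ and $x\le2a/3$, then
$\P(Y_x\ge a)\le2\min(1,x^2/4)\,e^{-a^2/144}$.
\item As $x\to\infty$, $Y_x-x$ tends in law to a standard normal. Also
$\frac y2p(y\mid x)-\phi(y-x)\to0$, uniformly over possible values $y$ with $|y-x|$
bounded.
\item If $D$ is an interval of length $h$ with right endpoint $x'$, then
$\mathrm{KL}(Y_x\|Y_{x'})\le h^2$ for $x\in D$, and
$\sum_y\sup_{x\in D}p(y\mid x)\le1+h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\lambda=x^2/4$. Part (1) follows from Chernoff's bound and
$v\log(v/\lambda)-v+\lambda\ge(\sqrt v-\sqrt\lambda)^2$. For (2), size biasing gives
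$\P(n\ge v)\le\lambda\P(n+1\ge v)$ for $v>0$. Thus
$\P(Y_x\ge a)\le\min(1,\lambda)\P(Y_x\ge a-2)$, and (1) applies with $s=a/6$.
Part (3) is the local limit theorem for the Poisson law.

For (4), let $\lambda'=x'^2/4$. The divergence is at most
$(\lambda'-\lambda)^2/\lambda'\le4(\sqrt{\lambda'}-\sqrt\lambda)^2\le h^2$.
The Fisher information in $x$ equals one, so $\sum_y|\partial_xp(y\mid x)|\le1$ by
the Cauchy--Schwarz inequality. Integrating over $D$ gives the last claim.
\end{proof}

\begin{lemma}\label{lem:local}
Assume \eqref{eq:R}. Let $a=a_t$ satisfy $a\ge\log t$ and $a=o(\sqrt t)$. If $f$ is
bounded, compactly supported and almost everywhere continuous, then
\[
\int f(y-a)\,m_t(dy)=\rho_t(a)\Big(\int f+o(1)\Big).
\]
\end{lemma}
\begin{proof}
For large $t$ the left side is $\int\E f(Y_x-a)\,\mu_t(dx)$. On $[a/2,2a]$, the
density of $\mu_t$ divided by $\rho_t(a)$ is bounded, and it tends to one when $x-a$
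is fixed. Lemma~\ref{lem:sqrt}(1,3) and dominated convergence show that this range
gives the stated expression. By Lemma~\ref{lem:sqrt}(1,2), the other values of $x$
contribute at most $Ce^{-c_1a^2}\E\Lambda_t=o(a^{-3})$, which is $o(\rho_t(a))$.
\end{proof}

Let $H(\mu):=\log(1+\mu)+\mu\log(1+1/\mu)$. This increasing function is the largest
entropy of a nonnegative integer variable with mean $\mu$.

\begin{lemma}\label{lem:count}
Consider a Poisson process of pairs with finite total intensity $\mu$, and let
$(x,y)$ be drawn from the normalized intensity. The mutual information between the
multisets of first and of second coordinates is at most $H(\mu)+\mu I(x;y)$.
It is at most $H(\mu)+\mu h^2$ if $x$ lies in an interval of length $h$ and, given
$x$, $y$ is distributed as $Y_x$ or as $\mathcal N(x,1)$.
\end{lemma}
\begin{proof}
Given their number, the pairs in random order are i.i.d. The first claim follows
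from the chain rule and data processing. For the second, $I(x;y)$ is at most the
mean divergence of the conditional law of $y$ from any fixed law. Use the law at the
right endpoint.
\end{proof}

Let $\xi$ be a Poisson process of intensity $\rho$ on $\R$, and let $\eta$ be its
displacement by independent standard normals. Put
$I^-_L(\rho):=I(\xi;\eta|_{(0,L)})$. Both $I_L$ and $I_L^-$ are lower semicontinuous
in $\rho$, and hence measurable.

\begin{lemma}\label{lem:rate}
The limit $\cI(\rho)$ exists and is positive, and $\kappa_d<\infty$ for $0<d<1$.
For $L\in\N$ and an absolute constant $C$,
\[
\cI(\rho)\le\frac{I_L(\rho)}L\le H(\rho)+\rho,
\qquad
I_L(\rho)\le I_L^-(\rho)+C(1+\rho).
\]
\end{lemma}
\begin{proof}
Revealing which of two subintervals each displaced point came from shows that
$I_{L+L'}\le I_L+I_{L'}$. Fekete's lemma and Lemma~\ref{lem:count} give the limit and
the first two inequalities. In particular $\cI(\rho)\le C\rho\log(e/\rho)$ for
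$\rho\le1$. For $\rho\ge1$, cutting $(0,1)$ into $\lceil\rho^{1/3}\rceil$ equal parts
gives $\cI(\rho)\le C\rho^{1/3}\log(e\rho)$. Since $1<1+2d<3$, $\kappa_d$ is finite.

Let $D=(0,L)$, and let $\eta^D$ be the displacement of $\xi|_D$. It is a Poisson
process, so its counts on disjoint sets are independent. Therefore
\[
I_L(\rho)\ge\sum_{i=1}^LI\big(\xi(i-1,i);\,\eta^D(i-1,i)\big).
\]
As $i$ and $L-i$ grow, the pair in the $i$th term tends in law to
$(\xi(0,1),\eta(0,1))$, whose coordinates are positively correlated. Lower
semicontinuity of mutual information gives $\cI(\rho)>0$.

For the last inequality, consider the Poisson process of pairs $(x,y)$ formed by a
point and its image. Let $\eta^{\rm in}$ collect the images in $D$ of points in $D$.
Let $\xi^{\rm out},\eta^{\rm out}$ be the two coordinates of the pairs with $x\in D$
and $y\notin D$. These pairs are independent of all the others. By the chain rule,
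\[
I_L(\rho)\le I(\xi;\eta|_D,\eta^{\rm in},\eta^{\rm out})
\le I_L^-(\rho)+\operatorname{Ent}(\eta^{\rm in}\mid\eta|_D)
+I(\xi^{\rm out};\eta^{\rm out}),
\]
where $\operatorname{Ent}$ is Shannon entropy. Put $q(x)=\int_{D^c}\phi(y-x)\,dy$.
Gaussian tails give $\int_D\sqrt q\le C$, uniformly in $L$. Given $\eta|_D$, each of
its points $y$ came from outside $D$ independently with probability $q(y)$. The
conditional entropy is thus at most $2\rho\int_D\sqrt q$.

The outgoing pairs have total intensity $\rho\int_Dq\le\rho$. Apply
Lemma~\ref{lem:count}, and bound $I(x;y)$ using the reference density
$\frac12e^{-\operatorname{dist}(y,D)}$ on $D^c$. Since $2\phi\le1$,
\[
I(\xi^{\rm out};\eta^{\rm out})\le H(\rho)+\rho\int_D\!\int_{D^c}\phi(y-x)
\Big\{\log\frac1{q(x)}+|y-x|\Big\}\,dy\,dx\le C(1+\rho).\qedhere
\]
\end{proof}

The next lemma is a form of soft covering \cite{Wy,HV,Cu}.

\begin{lemma}\label{lem:cover}
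Given $\boldsymbol\theta$, let $Z$ have mass function $q_{\boldsymbol\theta}$ on a
countable set. Let $p=\E q_{\boldsymbol\theta}$, and let $p_0$ be any mass function.
For $s\in\R$ and $m\in\N$, there are $m$ values of $\boldsymbol\theta$ for which the
average of the $q_{\boldsymbol\theta}$ is within
\[
\P\{q_{\boldsymbol\theta}(Z)>e^sp_0(Z)\}+\tfrac12\sqrt{e^s/m}
\]
of $p$ in total variation.
\end{lemma}
\begin{proof}
Draw the $m$ values independently from the law of $\boldsymbol\theta$. The function
$q^\circ_{\boldsymbol\theta}=q_{\boldsymbol\theta}\mathbf 1\{q_{\boldsymbol\theta}\le e^sp_0\}$
has second moment at most $e^sp_0p$ at each point. The expected $\ell^1$ distance of
its sample average from its mean is therefore at most
$\sum_z\sqrt{e^sp_0(z)p(z)/m}\le\sqrt{e^s/m}$. The remainder
$q_{\boldsymbol\theta}-q^\circ_{\boldsymbol\theta}$ adds at most twice the displayed
probability.
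\end{proof}

We call $i=\log\{q_{\boldsymbol\theta}(Z)/p(Z)\}$ the \emph{information density} of
$Z$. Directly from the definition,
\begin{equation}\label{eq:neg}
\E i=I(\boldsymbol\theta;Z),\qquad \P(i<-s)\le e^{-s},\qquad
\E\max(i,0)\le I(\boldsymbol\theta;Z)+1.
\end{equation}

\section{Proofs of quadrature results}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
The rates of $\Theta_{\tau,r}$ form a Poisson process with intensity
$\nu|_{(\tau,\infty)}+\sum_i(w_i/\vartheta_i)\delta_{\vartheta_i}$. Both spectra thus
have independent Poisson coordinates. Their distance is at most the sum of the
absolute differences of the means. For suitable signs $s_j$, this sum is the
quadrature error for the entire function
\[
F(z)=\sum_{j\ge1}s_j\frac{N^jz^{j-1}}{j!}e^{-Nz}
\qquad\text{or}\qquad
F(z)=\sum_{j=1}^Ns_j\binom Njz^{j-1}(1-z)^{N-j},
\]
according to the likelihood. These satisfy $|F(z)|\le Ne^{N(|z|-\Re z)}$ and
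$|F(z)|\le N(|z|+|1-z|)^{N-1}$, respectively.

Let $a=r/(N\tau+r)\le1$, and consider the ellipse $|z|+|\tau-z|\le\tau\cosh a$.
We have $-\Re z\le|\tau-z|-\tau$ and $|1-z|\le1-\tau+|\tau-z|$. In both cases it
follows that, on the ellipse,
\[
|F|\le Ne^{N\tau(\cosh a-1)}\le Ne^{N\tau a^2}\le Ne^{ra}.
\]
The $k$th Chebyshev coefficient of $F$ on $[0,\tau]$ is therefore at most
$2Ne^{ra-ka}$ in modulus \cite[Theorem 8.1]{Tr}. Summing over $k\ge2r$, and using
$1-e^{-a}\ge a/2$, shows that $F$ is within $4Ne^{-ra}/a$ of a polynomial of degree
$2r-1$ on $[0,\tau]$. The quadrature error is at most $2\sigma(\tau)$ times this
distance. In the Poisson case the argument holds for every real $N>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quad}]
We have $r^2\ge r\sqrt{N\tau\omega}+r\omega\ge(N\tau+r)\omega$. Hence
$B_{N,\tau,r}\le16\sigma(1)N^2e^{-\omega}\le\eps$. The bound on $\E R$ is immediate.
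For any $\nu$, dominated convergence gives $\tau\,\nu(\tau,\infty)\to0$ as
$\tau\to0$. Taking $\tau=a(N\omega)^{-1/3}$, with $a\to0$ slowly, proves the general
estimate. Under \eqref{eq:R}, $\nu(\tau,\infty)$ is $O(\tau^{-d})$ if $d>0$, and
$O(\log(1/\tau))$ if $d=0$.
\end{proof}

\section{Proofs of CRM compression results}

Throughout this appendix we assume \eqref{eq:R} and write $\ell=\ell_t$. When $d>0$,
for $0<u_0<u_1$ and $L\in\N$ we use the grid
\[
\cG:=L\mathbb Z\cap[u_0\ell,u_1\ell],\qquad|\cG|\sim(u_1-u_0)\ell/L,
\]
and we put $\rho(u)=u^{-1-2d}$. Note that $\ell=o(\sqrt t)$.

\subsection{Upper bound on the information density}
Partition the $x$-axis into finitely many intervals. For each interval $D$, let $Z_D$
be the multiset of the $y_k$ with $x_k\in D$. Zeros are omitted in the interval next
to the origin. The \emph{refined observation} $Z=(Z_D)$ determines the spectrum.
Different intervals are independent, so the information density $i_t$ of $Z$ is a sum
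of independent terms $i_D$.

\begin{proposition}\label{prop:upper}
For every $\eps\in(0,1)$ there are partitions such that
\[
\limsup_{t\to\infty}\P\{i_t>(1+\eps)J(t)\}\le\eps .
\]
If $\int_1^\infty\log\theta\,\nu(d\theta)<\infty$, then also
$\E i_t\le(1+\eps)J(t)$ for large $t$.
\end{proposition}

\begin{proof}
\emph{A formula for one interval.} Let $D$ have length $h$ and mass
$\mu=\mu_t(D)\in(0,\infty)$, and let it contain $n$ points, listed in random order.
Then $Z_D$ is a Poisson process with intensity
$m_D(y)=\int_Dp(y\mid x)\,\mu_t(dx)$. Summing over the matchings of points to counts
gives
\begin{equation}\label{eq:perm}
i_D=\mu+\log\sum_{\pi\in S_n}\prod_{k=1}^n\frac{p(y_k\mid x_{\pi(k)})}{m_D(y_k)} .
\end{equation}
Put $W_k=\mu\sup_{x\in D}p(y_k\mid x)/m_D(y_k)\ge1$. Given $n$, the $W_k$ are i.i.d.
Their mean is at most $1+h$ by Lemma~\ref{lem:sqrt}(4). From \eqref{eq:perm},
\begin{equation}\label{eq:permbd}
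i_D\le n\log(1/\mu)+\Big\{\mu+n\log n+\sum_{k=1}^n\log W_k\Big\}.
\end{equation}

\emph{The two extreme intervals.} The last interval is $(x_*,\infty)$. The law of the
rates in it does not depend on $t$. With probability tending to one, it has at most
$\sqrt{\log t}$ points and all their counts are at most $t^2$. Then $Z_D$ lies in a
fixed set of size $\exp(O(\log^{3/2}t))$. Since $i_D$ is at most minus the log
probability of the observed value of $Z_D$, we get $i_D=o(J(t))$ in probability.
Under the moment condition, $\E\log(1+n_k)=O(\log t)$ for a point of this interval.
Its count then has entropy $O(\log t)$, so $\E i_D=O(\log t)$ by
Lemma~\ref{lem:count}.

The first interval will be chosen so that its total count has bounded mean. An
integer $n$ has at most $2^n$ partitions, so $Z_D$ then has bounded entropy, and
$\E i_D\le C$.

\emph{The case $d=0$.} The first interval is $(0,1]$. Its expected total count is
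$\int_0^1(x^2/4)\,\mu_t(dx)\le C$. Cut $(1,x_*]$ into unit intervals, the last possibly
shorter. The sum of the braced terms in \eqref{eq:permbd} is nonnegative and has mean
$O(\log t)$. The sum of the terms $n\log(1/\mu)$ has variance $O(\log^3t)$ and mean
asymptotic to
\[
\int_1^{x_*}\frac{2c}x\log x\,dx\sim\frac c4\log^2t .
\]
Both claims follow from \eqref{eq:neg} and the inequalities of Markov and Chebyshev.

\emph{The case $d>0$: edges.} Take $u_0<1/2$ and $u_1>4$. The \emph{bulk} intervals
are $(a,a+L]$ for $a\in\cG$. Below them, cut at the points
\[
z_j=\ell\,(j/\ell)^q,\qquad j\ge1,\qquad q=\frac3{2(1-d)} .
\]
The first interval has expected total count at most $C\ell^3(z_1/\ell)^{2-2d}=C$.
The interval starting at $z_j$ has length $h_j\le C(j/\ell)^{q-1}$ and mass
$\mu_j\le C(j/\ell)^{-2qd-1}$. Hence $\mu_jh_j^2\le C$, and Lemma~\ref{lem:count}
bounds its information by $C\log(e\ell/j)$. For large $t$, only $j\le v\ell$ occur,
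where $v=(2u_0)^{1/q}$. The total is at most $C\ell v\log(e/v)$.

Between the bulk and $x_*$, use unit intervals, the last possibly shorter. By
Lemma~\ref{lem:count}, their total information is at most
$C\ell\int_{u_1/2}^\infty u^{-1-2d}\log u\,du$. These constants do not depend on
$u_0,u_1$ or $L$. Choose $u_0,u_1$ so that the two edges, including the first
interval, have total information at most $\eps^2J(t)/4$ for large $t$. By
\eqref{eq:neg}, their joint information density exceeds $\eps J(t)/2$ with
probability at most $\eps/2+o(1)$.

\emph{The case $d>0$: bulk.} Let $D=(a,a+L]$ with $a/\ell\to u$, and shift it to the
origin. By Lemma~\ref{lem:sqrt}(3), its pairs $(x_k,y_k)$ converge in law to those in
the definition of $I_L(\rho(u))$. The ratios in \eqref{eq:perm} converge locally
uniformly to
\[
\frac{\phi(y-x)}{\rho(u)\int_0^L\phi(y-x')\,dx'} .
\]
Formula \eqref{eq:perm} with these ratios is the information density of the Gaussian
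model, so $i_D$ converges to it in law. The masses of bulk intervals are bounded above
and below. By \eqref{eq:neg} and \eqref{eq:permbd}, the second moments of their $i_D$
are bounded. Hence $\E i_D\to I_L(\rho(u))$. Independence and bounded convergence give
\[
\frac1\ell\sum_{D\text{ in bulk}}i_D\longrightarrow
\int_{u_0}^{u_1}\frac{I_L(\rho(u))}L\,du\qquad\text{in mean square}.
\]
By Lemma~\ref{lem:rate}, we can choose $L$ so that the limit is at most
$(1+\eps/4)\kappa_d$. Adding the bulk, the edges and the last interval proves both
claims.
\end{proof}

\subsection{Separation from small families of rates}

\begin{proposition}\label{prop:sep}
Let $\delta\in(0,1)$. For each $t$, let $\cC_t$ be a family of at most
$e^{(1-\delta)J(t)}$ summable rate sequences. There are sets $A_t$ of spectra such
that $P_t(A_t)\to1$ and, for large $t$,
\[
\max_{\boldsymbol\theta\in\cC_t}Q_{t,\boldsymbol\theta}(A_t)\le t^{-2}.
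\]
\end{proposition}

We will use the following case of Chernoff's bound. A sum of independent Bernoulli
variables with mean at least $2s$ is at most $s$ with probability at most $e^{-s/4}$.
Under $Q_{t,\boldsymbol\theta}$, the number of observed traits is such a sum, with
mean at least $\Lambda_t(\boldsymbol\theta)/2$.

\begin{proof}[Proof for $d>0$]
Let $\kappa'=(1-\delta/2)\kappa_d$. By Lemma~\ref{lem:rate}, we can fix $u_0,u_1,L$
with
\begin{equation}\label{eq:choice}
\frac1L\int_{u_0}^{u_1}I_L^-(\rho(u))\,du>\kappa'.
\end{equation}
Let $U$ be uniform on $[u_0,u_1]$. Given $U$, let $\xi$ be a Poisson process of
intensity $\rho(U)$ on $\R$, let $\eta$ be its Gaussian displacement, and let $\eta'$
be an independent Poisson process of the same intensity. Spaces of counting measures
carry the vague topology.

Call an atom \emph{large} if $x_k\ge u_0\ell/2$, and \emph{small} otherwise. For
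$a\in\cG$, put
\[
\xi_a=\sum_{k\text{ large}}\delta_{x_k-a},\qquad
\eta_a=\sum_{k:\,n_k\ge1}\delta_{y_k-a}.
\]
Thus $\xi_a$ is a function of the rates, and $\eta_a$ is a function of the spectrum.

\emph{Step 1: typical spectra.} Take a countable dense set of continuous functions
$w:[u_0,u_1]\to[0,1]$. Take also a countable set of continuous, compactly supported
$f:\R\to[0,1]$ that contains a dense subset of those supported in $[-s,s]$, for each
$s\in\N$. Enumerate all the pairs as $(w_j,f_j)$, and set
\[
\Phi_j=\frac1{|\cG|}\sum_{a\in\cG}w_j(a/\ell)\prod_{y\in\eta_a}(1-f_j(y)),
\qquad
\varphi_j=\E\Big[w_j(U)e^{-\rho(U)\int f_j}\Big].
\]
Under $P_t$, Lemma~\ref{lem:local} gives $\E\Phi_j\to\varphi_j$. The summands are
bounded and have finite range of dependence, so the variance tends to zero. By
Lemma~\ref{lem:sqrt}(2), there is a constant $C_0$ with
$m_t[u_0\ell/4,\infty)\le C_0\ell/2$ for large $t$. For $r\in\N$, let $\cT_{t,r}$ be
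the set of spectra satisfying
\[
\sum_jM_j\le t,\qquad\#\{k:y_k\ge u_0\ell/4\}\le C_0\ell,\qquad
\max_{j\le r}|\Phi_j-\varphi_j|\le1/r .
\]
Then $P_t(\cT_{t,r})\to1$ for each fixed $r$.

\emph{Step 2: concentration for fixed rates.} Call $\boldsymbol\theta$ \emph{tame} if
$\Lambda_t(\boldsymbol\theta)\le4t$ and it has at most $4C_0\ell$ large atoms. For
large $t$, a large atom has $y_k\ge u_0\ell/4$ with probability at least $1/2$.
Chernoff's bound therefore gives $Q_{t,\boldsymbol\theta}(\cT_{t,r})\le e^{-c_1\ell}$
for every $\boldsymbol\theta$ that is not tame.

Now let $\boldsymbol\theta$ be tame, and write $\E_{\boldsymbol\theta}$ for
expectation under $Q_{t,\boldsymbol\theta}$. Consider
$S=\sum_{a\in\cG}g_a(\eta_a)$, where the $g_a$ are bounded by a fixed constant and
depend only on the restriction to a fixed bounded interval. For each $\eps>0$ and all
large $t$,
\begin{equation}\label{eq:conc}
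Q_{t,\boldsymbol\theta}\{|S-\E_{\boldsymbol\theta}S|\ge\eps\ell\}\le e^{-c_1\ell},
\end{equation}
uniformly over tame $\boldsymbol\theta$ and such $g_a$. Indeed, by
Lemma~\ref{lem:sqrt}(2), some small atom has $y_k\ge3u_0\ell/4$ with probability at
most $8te^{-c_1\ell^2}$. Outside this event, $S$ equals the statistic computed from
the large atoms alone. That statistic is a function of at most $4C_0\ell$ independent
counts. Changing one count changes a bounded number of summands, so the bounded
differences inequality \cite{Mc} gives \eqref{eq:conc}.

Call $\boldsymbol\theta$ \emph{$r$-typical} if it is tame and
$|\E_{\boldsymbol\theta}\Phi_j-\varphi_j|\le2/r$ for all $j\le r$. By
\eqref{eq:conc}, for fixed $r$ and large $t$,
\begin{equation}\label{eq:atyp}
Q_{t,\boldsymbol\theta}(\cT_{t,r})\le e^{-c_1\ell}
\quad\text{unless $\boldsymbol\theta$ is $r$-typical}.
\end{equation}

\emph{Step 3: typical rates are locally Poisson.} Let $t_r\to\infty$, and let
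$\boldsymbol\theta^{(r)}$ be $r$-typical at time $t_r$. Draw $a$ uniformly from $\cG$.
Independently, draw one spectrum from $Q_{t_r,\boldsymbol\theta^{(r)}}$ and another
from $P_{t_r}$, giving $\eta_a$ and $\eta'_a$. We claim that
\begin{equation}\label{eq:limit}
(a/\ell,\xi_a,\eta_a,\eta'_a)\longrightarrow(U,\xi,\eta,\eta')\quad\text{in law}.
\end{equation}

A large atom lies in $a+[z,z+1]$ for at most two grid points $a$. By tameness,
\begin{equation}\label{eq:int}
\E\,\xi_a[z,z+1]\le C\quad\text{for all }z\in\R.
\end{equation}
So $(a/\ell,\xi_a)$ is tight. Pass to a subsequence with limit $(U,\tilde\xi)$. The
limit also satisfies \eqref{eq:int}, with a larger constant. Let $\tilde\eta$ be the
Gaussian displacement of $\tilde\xi$.

Given $a$, the points of $\xi_a$ in a window $[-s',s']$ are displaced independently,
and their displacements converge to standard normals by Lemma~\ref{lem:sqrt}(3). By
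\eqref{eq:int} and Lemma~\ref{lem:sqrt}(1), the expected number of its other points
that land in a fixed $[-s,s]$ tends to zero as $s'\to\infty$, uniformly in $r$. The
same holds for $\tilde\xi$. Small atoms are negligible, as in Step 2. Hence
$(a/\ell,\xi_a,\eta_a)\to(U,\tilde\xi,\tilde\eta)$ in law.

Typicality now gives $\E[w_j(U)\prod_{y\in\tilde\eta}(1-f_j(y))]=\varphi_j$ for all
$j$. So, given $U=u$, the process $\tilde\eta$ is Poisson with intensity $\rho(u)$.
Let $\alpha_k$ be the conditional $k$th factorial moment measure of $\tilde\xi$.
Displacement acts on it by convolution, so
\[
\alpha_k*\phi^{\otimes k}=\rho(u)^k\quad\text{almost everywhere}.
\]
This identity bounds the $\alpha_k$-mass of unit cubes uniformly, so $\alpha_k$ is a
tempered distribution. The Fourier transform of $\phi^{\otimes k}$ is smooth and has
no zeros. It follows that $\alpha_k$ is $\rho(u)^k$ times Lebesgue measure. A Poisson
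process is determined by its factorial moment measures \cite[Proposition 4.12]{LP}.
Thus $(U,\tilde\xi)$ has the law of $(U,\xi)$.

Finally, given $a$, the process $\eta'_a$ is Poisson and independent of the rest. By
Lemma~\ref{lem:local}, its intensity tends to $\rho(u)$ whenever $a/\ell\to u$. This
proves \eqref{eq:limit}.

\emph{Step 4: a test for each typical sequence.} Restrict $\eta$ and $\eta'$ to the
open interval $(0,L)$, which is a continuous operation. The relative entropy of
$(U,\xi,\eta)$ with respect to $(U,\xi,\eta')$ is then $\E I_L^-(\rho(U))$. On a Polish
space, $\mathrm{KL}(P\|P')$ is the supremum of $\int g\,dP-\log\int e^g\,dP'$ over
bounded continuous $g$ \cite[Lemma 1.4.3]{DE}. By \eqref{eq:choice}, there are
$\eps>0$ and a bounded continuous $g$, depending on its last argument only through
$(0,L)$, such that
\begin{equation}\label{eq:DV}
\frac{u_1-u_0}L\Big\{\E g(U,\xi,\eta)-\log\E e^{g(U,\xi,\eta')}\Big\}=\kappa'+2\eps .
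\end{equation}
For tame $\boldsymbol\theta$, define a function of the spectrum by
\[
S_{\boldsymbol\theta}=\sum_{a\in\cG}\Big\{g(a/\ell,\xi_a,\eta_a)
-\log\E_{P_t}e^{g(a/\ell,\xi_a,\eta_a)}\Big\}.
\]
Here $\xi_a$ is computed from $\boldsymbol\theta$ and held fixed. Under $P_t$ the
summands are independent, so $\E_{P_t}e^{S_{\boldsymbol\theta}}=1$ and
\begin{equation}\label{eq:markov}
P_t\{S_{\boldsymbol\theta}\ge\kappa'\ell\}\le e^{-\kappa'\ell}.
\end{equation}
Along any sequence as in Step 3, Jensen's inequality gives
\[
\E_{\boldsymbol\theta}S_{\boldsymbol\theta}\ge
|\cG|\Big\{\E g(a/\ell,\xi_a,\eta_a)-\log\E e^{g(a/\ell,\xi_a,\eta'_a)}\Big\}
=(\kappa'+2\eps+o(1))\ell ,
\]
by \eqref{eq:limit} and \eqref{eq:DV}. Consequently there is an $r$ such that
$\E_{\boldsymbol\theta}S_{\boldsymbol\theta}\ge(\kappa'+\eps)\ell$ for all $t\ge r$ and
all $r$-typical $\boldsymbol\theta$. Otherwise the exceptions would form a sequence
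as in Step 3 that violates the last display. For this $r$ and large $t$,
\eqref{eq:conc} gives
\begin{equation}\label{eq:power}
Q_{t,\boldsymbol\theta}\{S_{\boldsymbol\theta}<\kappa'\ell\}\le e^{-c_1\ell}
\quad\text{for all $r$-typical }\boldsymbol\theta .
\end{equation}

Let $A_t$ be the set of spectra in $\cT_{t,r}$ with $S_{\boldsymbol\theta}<\kappa'\ell$
for every $r$-typical $\boldsymbol\theta\in\cC_t$. By \eqref{eq:markov},
$P_t(A_t)\ge P_t(\cT_{t,r})-e^{-\delta J(t)/2}\to1$. By \eqref{eq:atyp} and
\eqref{eq:power}, $Q_{t,\boldsymbol\theta}(A_t)\le e^{-c_1\ell}\le t^{-2}$ on $\cC_t$
for large $t$.
\end{proof}

\begin{proof}[Proof for $d=0$]
Let $\lambda=\log t$ and $D=[\lambda,\sqrt t/\lambda]$. For $V\subseteq D$, put
$S(V)=\sum_{y_k\in V}\log y_k$. By Lemma~\ref{lem:local}, under $P_t$ the variable
$S(D)$ has mean asymptotic to $J(t)$ and variance $O(\lambda^3)$. Let $\cT_t$ be the
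set of spectra with at most $\lambda^{7/6}$ traits and with
$S(D)\ge(1-\delta/2)J(t)$. Then $P_t(\cT_t)\to1$.

If $\Lambda_t(\boldsymbol\theta)>4\lambda^{7/6}$, Chernoff's bound gives
$Q_{t,\boldsymbol\theta}(\cT_t)\le t^{-2}$ for large $t$. Otherwise at most
$4\lambda^{7/6}$ atoms have $x_k\ge2$. Let $V_{\boldsymbol\theta}$ be the set of points
of $D$ within $\lambda^{2/3}$ of one of them. By Lemma~\ref{lem:sqrt}(1,2), for large
$t$,
\[
Q_{t,\boldsymbol\theta}\{S(V_{\boldsymbol\theta})\ne S(D)\}
\le8\lambda^{7/6}\big(e^{-\lambda^{4/3}/4}+e^{-\lambda^2/144}\big)\le t^{-2}.
\]
The set $V_{\boldsymbol\theta}$ is covered by $O(\lambda^{11/6})$ unit intervals.
Campbell's formula and Lemma~\ref{lem:local} therefore give
\[
\log\E_{P_t}e^{S(V_{\boldsymbol\theta})}
=\int_{V_{\boldsymbol\theta}}(y-1)\,m_t(dy)\le C\lambda^{11/6}=o(J(t)).
\]
Let $A_t$ be the set of spectra in $\cT_t$ with
$S(V_{\boldsymbol\theta})<(1-\delta/2)J(t)$ for all $\boldsymbol\theta\in\cC_t$ of this
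second kind. Markov's inequality and a union bound give $P_t(A_t)\to1$. On $A_t$ we
have $S(V_{\boldsymbol\theta})\ne S(D)$, which completes the proof.
\end{proof}

\subsection{The threshold and its consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Poisson likelihood.} Take $t=N$ and $\eps<\delta$. Apply Lemma~\ref{lem:cover}
to the refined observation of Proposition~\ref{prop:upper}, with $p_0=p$ and
$s=(1+\eps)J(N)$. Let $m$ be the largest power of two not exceeding
$e^{(1+\delta)J(N)}$. The resulting mixture has error at most $\eps+o(1)$, and $\eps$
is arbitrary. Cutting each of its $m$ sequences so that the discarded mass is at most
$N^{-2}$ makes them finite and adds at most $1/N$ to the error. The second limit is
immediate from Proposition~\ref{prop:sep}.

\emph{Bernoulli likelihood.} A $\operatorname{Bern}(\theta)$ variable is the indicator
that a Poisson variable with mean $-\log(1-\theta)$ is positive. This change of rates
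preserves \eqref{eq:R}, with the same $c$ and $d$. So the first limit follows from the
Poisson case.

For the second, let $t=(1-\eps)N$, with $\eps>0$ so small that
$(1-\delta)J(N)\le(1-\delta/2)J(t)$ for large $N$. Apply Proposition~\ref{prop:sep},
with $\delta/2$, to the values of $\boldsymbol\theta'$. For each trait, independently
draw $N_k\sim\Poi(t)$, and count its successes in the first $\min(N_k,N)$
observations. The spectrum $\tilde M$ of these counts is a randomized function of the
data. Using $N_k$ trials in place of $\min(N_k,N)$ would give independent
$\Poi(t\theta_k)$ counts. Given the rates, the law of $\tilde M$ is therefore within
\[
\|\boldsymbol\theta\|_1\,\E(N_1-N)_+\le\|\boldsymbol\theta\|_1e^{-c_1N}
\]
of $Q_{t,\boldsymbol\theta}$, for large $N$.

Consider the event that $\tilde M\in A_t$ and $X_1$ has at most $N/2$ traits. Its
probability tends to one under the CRM. For a value of $\boldsymbol\theta'$ with sum at
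most $N$, its probability is at most $t^{-2}+Ne^{-c_1N}$. For a value with larger sum,
it is at most $e^{-N/8}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
Fix $\delta\in(0,1)$, and let $s=(1-\delta)J(N)$. Suppose $\boldsymbol\theta'$ lies
with probability $\pi$ in a set of at most $e^s$ values. Theorem~\ref{thm:main},
applied to the conditional law, shows that $\Delta_N\ge\pi-o(1)$.

For (1), take the values of probability at least $e^{-s}$. The other values then have
total probability at least $1-\eps-o(1)$. So the entropy is at least
$(1-\eps-o(1))s$.

For (2), let $k=\lfloor s/((2A+3)\log N)\rfloor$. Consider the lists of length at most
$k$ in the set from the definition of polynomial precision. For large $N$, they are
covered by at most $N^{(2A+3)k}\le e^s$ cubes of side $N^{-A-2}$. Replace each such
list by a fixed one from the same set and cube. This moves the rates by at most
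$N^{-2}$ in $\ell^1$, and the law of the data by at most $1/N$. Hence
$\P(R\le k)\le\eps+o(1)$, and $\E R\ge(k+1)(1-\eps-o(1))$. In both parts, let
$\delta\to0$.

For the last assertion, use the list $(C_0,\dots,C_r,V_1,\dots,V_{C_0})$. Let
$p(\theta)=\prod_{i\ge2}(\theta-\vartheta_i)$. Exactness of the quadrature gives
\[
\vartheta_1=\frac{\int_0^\tau p^2\theta^2\,\nu(d\theta)}{\int_0^\tau p^2\theta\,\nu(d\theta)} .
\]
By Markov's inequality for polynomials, $|p|$ is at least half its maximum over
$[0,\tau]$ on a subinterval of length $\tau/(4r^2)$. Also
$\theta^2\nu(\theta)\ge c\theta/2$ near zero. Thus $\vartheta_1\ge c_1\tau^2/r^4$. With
probability tending to one, the entries of the list, its length and the total mass are
therefore bounded by a power of $N$. Two lists with different counts are at distance
at least one, and two lists with the same counts differ only in the rates $V_k$. In
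both cases the Lipschitz bound holds with a power of $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
The spectrum is sufficient, so $I(\boldsymbol\theta;X_{1:N})=I(\boldsymbol\theta;M)$.
Proposition~\ref{prop:upper} and data processing give the upper bound. Suppose that
$I(\boldsymbol\theta;M)\le(1-3\delta)J(N)$ along a subsequence, for some
$\delta\in(0,1/3)$. Apply Lemma~\ref{lem:cover} to $Z=M$, with $p_0=p$,
$s=(1-2\delta)J(N)$ and $m=\lfloor e^{(1-\delta)J(N)}\rfloor$. By \eqref{eq:neg},
\[
\cE_N((1-\delta)J(N))\le\frac{1-3\delta}{1-2\delta}+o(1),
\]
which contradicts Theorem~\ref{thm:main}.
\end{proof}

\section{Proofs of normalized compression results}

Let $M^{(n)}$ be the spectrum of the first $n$ terms of an i.i.d.\ sequence from $\Xi$.
As before, $\bar\Delta_N$ is the distance between the two laws of $M^{(N)}$. Given the
rates, let $n^*\sim\Poi(tT)$ be independent of the sequence. Then $M^{(n^*)}$ has law
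$Q_{t,\boldsymbol\theta}$. On the event $n^*\ge N$, $M^{(N)}$ is obtained from
$M^{(n^*)}$ by uniform subsampling, which does not involve the rates. By coupling, for
any two laws of the rates,
\begin{equation}\label{eq:depois}
\bar\Delta_N\le\Delta_t+\P(n^*<N).
\end{equation}
Here $\Delta_t$ is the distance between the Poisson spectra at time $t$, and the
probability is under either of the two laws.

\begin{proof}[Proof of Proposition~\ref{prop:nquad}]
Take $t=2N/s$ in \eqref{eq:depois}. Theorem~\ref{thm:quad} bounds the first term. The
second is at most $\P(T<s)+\P(\Poi(2N)<N)\le\P(T<s)+e^{-N/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
For fixed $s>0$, we have $J(N/s)\sim s^{-\beta}J(N)$. The joint law of the rates and
the observations has a density with respect to its law under $\CRM(\nu)$. This density
is one fixed integrable function of the rates. Events of small CRM probability
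therefore have small probability, uniformly in $N$. The same holds after conditioning
on a fixed event, determined by the rates, of positive probability.

\emph{Upper bound.} Take $s'<s$ with $s'^{-\beta}<b$, and put $t=N/s'$. We show that
the limit superior is at most $\P(T<s)$, so we may assume $\P(T\ge s)>0$. Apply
Lemma~\ref{lem:cover} to the law of the rates given $T\ge s$. Use the refined
observation of Proposition~\ref{prop:upper}, with $p_0$ its law under $\CRM(\nu)$.
Since $\eps$ in that proposition is arbitrarily small, $\lfloor e^{bJ(N)}\rfloor$
sequences approximate the conditional law of the spectrum at time $t$ with error
$o(1)$. Given $T\ge s$, we have $\P(n^*<N)\to0$. By \eqref{eq:depois}, the normalized
sequences have error at most $\P(T<s)+o(1)$.

\emph{Lower bound.} Take $s<s'$ with $s'^{-\beta}>b$, and put $t=N/s'$. Let the
approximation be supported on a family $\cC$ of at most $e^{bJ(N)}$ probability
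vectors. Since $\log N=o(J(N))$, Proposition~\ref{prop:sep} applies to
\[
\cC_t=\{n\boldsymbol p/t:\boldsymbol p\in\cC,\ 1\le n\le N\}.
\]
Let $E$ be the event that $M^{(n)}\in A_t$ for some $1\le n\le N$. It is determined by
$X_{1:N}$. Under the target law, $M^{(n^*)}\in A_t$ with probability tending to one.
On $\{T\le s\}$, also $1\le n^*\le N$ with probability tending to one. Hence
$\P(E)\ge\P(T\le s)-o(1)$.

For $\boldsymbol p\in\cC$, the law of $M^{(n)}$ is $Q_{t,n\boldsymbol p/t}$ conditioned
on the total count being $n$. That event has probability at least $1/(e\sqrt n)$.
Under the approximation, $E$ therefore has probability at most $eN^{3/2}t^{-2}\to0$.
So the limit inferior is at least $\P(T\le s)$.

If $d>0$, let $s\to b^{-1/\beta}$ in both bounds. The law of $T$ has no atoms, because
$\nu$ is infinite \cite[Theorem 27.4]{Sa}, so the bounds agree. If $d=0$, let $s\to0$
when $b>1$, and $s\to\infty$ when $b<1$.
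\end{proof}

\end{document}
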